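# A short proof of Powell's theorem on updating band matrices in trust region algorithms

Claude

*Autonomous unpublished manuscript*

Let a matrix of rank one be added to a symmetric $n\times n$ matrix of band-width $2s+1$. Powell (1997) proved that $\mathcal O(n^2/s)$ Givens rotations can restore the band-width. He deduced that the linear algebra of a quasi-Newton trust region iteration needs only $\mathcal O(n^{7/3})$ operations, or $\mathcal O(n^{11/5})$ on average when the rotations are stored, provided that each iteration makes a change of rank at most two and solves a bounded number of shifted systems. We derive these results from one lemma, which repairs the band after an arbitrary rotation of two adjacent coordinates. When $s\ge2$, a single loop over the lemma makes the update without an intermediate reduction to a wider band, and this suffices for both estimates of the work. The same lemma gives Powell's explicit bound of $\frac34(n-1)^2/(s+1)$ rotations for every $s\ge1$.

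## 1. Introduction

A trust region method for minimizing a function of $n$ variables has available, on its $k$-th iteration, a gradient $\underline g_k$ and a symmetric matrix $B_k$ that models the second derivatives. In the approach of Moré and Sorensen (1983), the step $\underline d$ is obtained from the system

$$(B_k+\lambda I)\,\underline d=-\underline g_k, \tag{1.1}$$

the parameter $\lambda$ being adjusted until $\|\underline d\|$ is acceptable. A dense factorization costs $\mathcal O(n^3)$ operations for each $\lambda$. Powell (1997) avoids this expense by maintaining an orthogonal matrix $\Omega_k$ such that $M_k=\Omega_k^TB_k\Omega_k$ has band-width $2s+1$, by which we mean that its $(i,j)$ element is zero whenever $|i-j|>s$. The equivalent system

$$(M_k+\lambda I)\,(\Omega_k^T\underline d)=-\Omega_k^T\underline g_k \tag{1.2}$$

then requires only a band factorization, which takes $\mathcal O(ns^2)$ operations. The difficulty is to recover the band cheaply when a quasi-Newton formula alters $B_k$. The following two theorems state Powell's results. Throughout, the arithmetic is exact and a square root counts as one operation.

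**Theorem 1:** *Let $M$ be a symmetric $n\times n$ matrix of band-width $2s+1$, where $1\le s\le n-2$, and let $\phi\in\mathcal R$ and $\underline r\in\mathcal R^n$. Then there is a product $\Omega$ of at most $\frac34(n-1)^2/(s+1)$ Givens rotations of adjacent coordinates such that $\Omega^T(M+\phi\,\underline r\,\underline r^T)\,\Omega$ has band-width $2s+1$. The rotations and the new band matrix can be calculated in $\mathcal O(n^2)$ operations.*

**Theorem 2:** *Let each difference $B_{k+1}-B_k$ be given as a sum of at most two terms of the form $\phi\,\underline r\,\underline r^T$, and let the number of values of $\lambda$ that are tried on an iteration be bounded independently of $n$. Then, after $\mathcal O(n^3)$ initial operations, the work of updating $M_k$ and $\Omega_k$ and of solving the systems (1.1) can be made $\mathcal O(n^{7/3})$ on every iteration, with $\Omega_k$ stored explicitly. If $\Omega_k$ is held in product form, then the average work per iteration can be made $\mathcal O(n^{11/5})$.*

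The first hypothesis of Theorem 2 covers the rank one, BFGS, DFP and symmetric Broyden formulae, because $2(\underline u\,\underline v^T+\underline v\,\underline u^T)$ is equal to $(\underline u+\underline v)(\underline u+\underline v)^T-(\underline u-\underline v)(\underline u-\underline v)^T$.

Powell's proof of Theorem 1 introduces zeros into $\underline r$ by rotations that fill a triangle outside the band. He shows that this fill belongs to a matrix of rank one, in general unsymmetric, and he uses that property in a recursion on submatrices that ends with band-width $2s+3$. A second procedure then removes the two extra diagonals.

There is also much related work on chasing unwanted elements along a band, a technique that goes back to Rutishauser (1963) and Schwarz (1963). Zha (1992) applies it to arrowhead matrices from both ends. Van Huffel and Park (1995) reduce a bordered band matrix to a band matrix, the band growing by the width of the border, and this is the closest work to ours apart from Powell's. Gemignani and Robol (2017) treat diagonal matrices with corrections of low rank by first forming a wider band and then narrowing it.

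We use chasing too, our point being that the band need not be widened at all. Indeed, *any* rotation of adjacent coordinates can be absorbed by a band with $s\ge2$, if its two unwanted elements are chased in opposite directions, and the chase never returns to the coordinates where it started. Therefore the components of $\underline r$ can be annihilated one at a time until $\underline r\,\underline r^T$ lies inside the original band. I have not found this procedure in earlier work. To verify it, we describe a band by a chain of subspaces, as is familiar for Hessenberg matrices (Ammar and Martin, 1986), because a rotation alters only one member of the chain.

The lemma that repairs the band is proved in Section 2. Section 3 begins with the procedure just mentioned, which is all that Theorem 2 requires, and then it obtains the constant of Theorem 1 from the same lemma. Theorem 2 is deduced in Section 4.

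## 2. Repairing the band after one rotation

Let $B$ be a symmetric matrix, let $\Omega$ be an orthogonal matrix, and put $M=\Omega^TB\,\Omega$. We write $V_j$ for the span of the first $j$ columns of $\Omega$, with $V_j=\{0\}$ for $j\le0$ and $V_j=\mathcal R^n$ for $j\ge n$. The inclusion $BV_j\subseteq V_i$ says that the first $j$ columns of $M$ vanish below row $i$. Hence $M$ has band-width $2b+1$ if and only if the condition

$$C_j:\qquad BV_j\subseteq V_{j+b} \tag{2.1}$$

holds for every $j$. It holds automatically unless $1\le j\le n-b-1$.

A *rotation of type $p$*, where $1\le p\le n-1$, replaces $\Omega$ by $\Omega G$ and $M$ by $G^TMG$, the matrix $G$ being a Givens rotation of coordinates $p$ and $p+1$. Our arguments rest on the remark that *a rotation of type $p$ changes none of the spaces $V_j$ except $V_p$.*

For example, when $n=8$ and $b=2$, a rotation of type 3 introduces the elements "$\bullet$" of the array

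$$\begin{pmatrix}
\times&\times&\times&\bullet&0&0&0&0\\
\times&\times&\times&\times&0&0&0&0\\
\times&\times&\times&\times&\times&\bullet&0&0\\
\bullet&\times&\times&\times&\times&\times&0&0\\
0&0&\times&\times&\times&\times&\times&\circ\\
0&0&\bullet&\times&\times&\times&\times&\times\\
0&0&0&0&\times&\times&\times&\times\\
0&0&0&0&\circ&\times&\times&\times
\end{pmatrix}. \tag{2.2}$$

A rotation of type 1 removes the $(4,1)$ element. A rotation of type 5 removes the $(6,3)$ element and creates the elements "$\circ$", which are removed by a rotation of type 7. The general case is as follows.

**Lemma:** *Let $M$ have band-width $2b+1$, where $b\ge2$, and let any rotation of type $p$ be applied. Then the band-width can be restored by rotations of types $p\pm b,\ p\pm2b,\ldots$, each type being used at most once. The types less than $p$ may be omitted if*

$$BV_{p-b}\subseteq V_{p-1}, \tag{2.3}$$

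*and the types greater than $p$ may be omitted if*

$$BV_{p+1}\subseteq V_{p+b}. \tag{2.4}$$

*Each rotation is calculated and applied to $M$ in $\mathcal O(b)$ operations.*

**Proof:** All the types are congruent to $p$ modulo $b$, so $C_j$ remains true throughout whenever $j\not\equiv p$. Let $j\equiv p$ with $1\le j\le n-b-1$. Because $b\ge2$, both $C_{j-1}$ and $C_{j+1}$ hold, and they reduce $C_j$ to the single equation $M_{j+b+1,\,j}=0$. This equation can be achieved either by a rotation of type $j+b$, which combines the element with the one above it, or by a rotation of type $j$, which combines it with the one to its right.

We take the first option for $j=p,\,p+b,\ldots$ in turn, and the second option for $j=p-b,\,p-2b,\ldots$ in turn, while $j$ stays in the stated range. Once $C_j$ has been achieved, neither $V_j$ nor $V_{j+b}$ is changed again. Thus all the conditions (2.1) hold at the end.

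The inclusion (2.3) implies $C_{p-b}$ for every choice of $V_p$, which makes the second sequence unnecessary. Similarly, the inclusion (2.4) implies $C_p$, which makes the first sequence unnecessary. Finally, the only elements below the band that can ever be nonzero are $M_{j+b+1,\,j}$ with $j\equiv p$, so each rotation involves $\mathcal O(b)$ elements. $\square$

## 3. Updating for a change of rank one

We take $B$ to be the given matrix $M$ of Theorem 1, starting from $\Omega=I$. The calculations require only the current $M=\Omega^TB\,\Omega$ and the vector $\widehat{\underline r}=\Omega^T\underline r$, which is revised in $\mathcal O(1)$ operations per rotation. If $\underline r\in V_{p+1}$, then a rotation of type $p$ that annihilates $\widehat r_{p+1}$ gives $\underline r\in V_p$. If $\underline r\perp V_{p-1}$, then a rotation of type $p$ that annihilates $\widehat r_p$ gives $\underline r\perp V_p$.

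Here is the promised procedure for $s\ge2$. *For $p=n-1,\,n-2,\ldots,s+1$, obtain $\underline r\in V_p$ by a rotation of type $p$, and then repair the band by the lemma with $b=s$.* The repair does not alter $V_p$, so the next step can proceed, and finally we have $\underline r\in V_{s+1}$. Therefore $\phi\,\widehat{\underline r}\,\widehat{\underline r}^T$ is confined to the leading $(s+1)\times(s+1)$ submatrix, which is inside the band, and we simply add it to $M$. Each step uses one residue class of types modulo $s$, so the number of rotations is at most

$$(n-1-s)\left\lceil\frac{n-1}{s}\right\rceil<\frac{(n-1)^2}{s}, \tag{3.1}$$

and the work is $\mathcal O(n^2)$. This proves Theorem 1 for $s\ge2$, apart from the constant factor in the number of rotations.

To obtain that factor, and to include $s=1$, we adopt Powell's plan of borrowing one extra diagonal and attacking $\underline r$ from both ends. In our setting, the purpose of the extra diagonal is to provide condition (2.3) or (2.4), so that every chase runs in one direction only.

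**Proof of Theorem 1:** Put $b=s+1$ and $c=\lfloor\frac12(n-s)\rfloor$, so $1\le c\le n-b$. The initial spaces satisfy

$$BV_j\subseteq V_{j+b-1}\quad\text{for every } j. \tag{3.2}$$

We make three passes, each rotation below being followed by a repair to band-width $2b+1$.

(a) For $p=n-1,\,n-2,\ldots,c+b$, obtain $\underline r\in V_p$ by a rotation of type $p$. Inductively, all earlier rotations have types greater than $p$, so $V_{p-b}$ and $V_{p-1}$ are initial spaces. Hence (3.2) gives (2.3), and the repair uses only types greater than $p$.

(b) For $p=1,2,\ldots,c-1$, obtain $\underline r\perp V_p$ by a rotation of type $p$. Inductively, all earlier rotations have types less than $p$ or at least $c+b$, so $V_{p+1}$ and $V_{p+b}$ are initial spaces. Hence (3.2) gives (2.4), and the repair uses only types less than $p$.

Now $\underline r\in V_{c+b}$ and $\underline r\perp V_{c-1}$, so the nonzero components of $\widehat{\underline r}$ are in positions $c$ to $c+b$. We add $\phi\,\underline r\,\underline r^T$ to $B$ and $\phi\,\widehat{\underline r}\,\widehat{\underline r}^T$ to $M$, which preserves the band-width $2b+1$. The last pass is the classical removal of an outer diagonal (Schwarz, 1963).

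(c) For $p=b,\,b+1,\ldots,n-1$, annihilate $M_{p+1,\,p-s}$ by a rotation of type $p$. Assume that $BV_{j-s}\subseteq V_j$ holds beforehand for all $j<p$, which is trivial when $p=b$. The case $j=p-1$ is condition (2.3), so the repair uses only types greater than $p$. Column $p-s$ of $M$ vanishes below row $p+1$ before the rotation and below row $p$ after it, so the assumption is extended to $j=p$. At the end it holds for all $j$, and $M$ has band-width $2s+1$.

It remains to count. In pass (a), the $i$-th rotation of step $p$ has type $p+(i-1)b\le n-1$, so it occurs for at most $\max[n-c-ib,\,0]$ values of $p$. The same reasoning gives $\max[c+s-ib,\,0]$ in pass (b) and $\max[n-ib,\,0]$ in pass (c). Thus the total is at most $S(u)+S(v)+S(n)$, where $u=n-c$, $v=c+s$ and

$$S(m)=\sum_{i\ge1}\max[m-ib,\,0]=\frac{(m-\frac12b)^2-(\bar m-\frac12b)^2}{2b}, \tag{3.3}$$

$\bar m$ being the remainder of $m$ modulo $b$. We have $u+v-b=n-1$. We also have $|u-v|\le|\bar u-\bar v|$, because $u$ and $v$ are equal or consecutive. It follows that

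$$4b\,\{S(u)+S(v)\}=(u+v-b)^2+(u-v)^2-(\bar u+\bar v-b)^2-(\bar u-\bar v)^2\le(n-1)^2. \tag{3.4}$$

Further, $2\le b\le n$ implies $4b\,S(n)\le2(n-1)^2$. Hence there are at most $\frac34(n-1)^2/b$ rotations, and each of them costs $\mathcal O(b)$ operations. $\square$

## 4. Conclusions

The passage from the updating procedure to the work of an iteration is due to Powell (1997), including the restarts and the choices of parameters below. It needs only the first procedure of Section 3.

**Proof of Theorem 2:** We may assume that $n$ is large. Householder tridiagonalization (Wilkinson, 1965) supplies the first $\Omega_k$ and $M_k$ in $\mathcal O(n^3)$ operations. For each term $\phi\,\underline r\,\underline r^T$, we multiply $\underline r$ by the transpose of the current orthogonal matrix and apply the procedure of Section 3 to the current band matrix. Thus an iteration generates $\mathcal O(n^2/s)$ rotations in $\mathcal O(n^2)$ operations, and it spends $\mathcal O(ns^2)$ operations on the systems (1.2). In addition, it multiplies a bounded number of vectors by the current orthogonal matrix or its transpose.

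If the orthogonal matrix is stored explicitly, then each of these multiplications costs $\mathcal O(n^2)$, and each rotation is incorporated in $\mathcal O(n)$ operations. The work of an iteration is therefore

$$\mathcal O(n^2+n^3/s+ns^2), \tag{4.1}$$

which is $\mathcal O(n^{7/3})$ when $s=\lceil n^{2/3}\rceil$.

Alternatively, we store an explicit orthogonal matrix followed by a list of rotations, and we also update $B_k$ itself, in $\mathcal O(n^2)$ operations per iteration. Every $t$ iterations we empty the list and tridiagonalize $B_k$ afresh. The list then has $\mathcal O(tn^2/s)$ entries, and each entry is applied to a vector in $\mathcal O(1)$ operations. The average work is

$$\mathcal O(n^2+tn^2/s+n^3/t+ns^2), \tag{4.2}$$

which is $\mathcal O(n^{11/5})$ when $s=\lceil n^{3/5}\rceil$ and $t=\lceil n^{4/5}\rceil$. $\square$

The brevity of the argument comes from repairing the band after every rotation. No triangle of fill is formed, so there is no rank structure to be tracked through a recursion, and the widening and the narrowing of the band become applications of the same lemma. Both stages can be dropped when $s\ge2$, at the price of replacing the bound $\frac34(n-1)^2/(s+1)$ by $(n-1)^2/s$. The running times of the two procedures have not been compared in practice.
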